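# How Well Can Constrained Unlearning Be Solved? Sharp Approximation Limits for KL Divergence and Likelihood Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Khalafi, Ribeiro, and Ding (2026) formulate unlearning as three constrained problems, prove strong duality for each, and leave convergence guarantees open. We determine how good such guarantees can be on explicit Gaussian mixtures, where all densities and scores are known exactly. For reverse KL constraints, the best polynomial-time approximation factor is exactly the variance ratio $\kappa>1$ of the components. Every smaller factor is NP-hard, and a clipped primal–dual method attains $\kappa$. With equal covariances, a factor $1+\varepsilon$ takes time $k^{\Theta(1/\varepsilon)}$ for $k$ components, under Gap-ETH. The other two formulations are much harder, even with equal covariances. For forward KL constraints and a concept with $k_u$ modes, the optimal value can be approximated within $k_u$ but not within $k_u^{1-\varepsilon}$. The likelihood formulation, the only convex one, is NP-hard to approximate within any polynomial in the dimension and the number of components.

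## 1 Introduction

Unlearning asks for a generative model that stays near a pretrained model and moves away from unwanted concepts. Khalafi, Ribeiro, and Ding (2026), henceforth KRD, express this as minimizing a divergence under separation constraints. They show that their three formulations have no duality gap, derive closed-form targets, and propose primal–dual algorithms.

A natural strengthening would be an efficient algorithm that reaches the optimal retention–unlearning tradeoff, or comes within a fixed factor of it. We study this question on Gaussian mixtures, the class that KRD use to illustrate their targets. There is no estimation error in this class, so any obstruction comes from the optimization problem itself.

Earlier hardness results for steering diffusion models concern sampling a prescribed tilt of a distribution with exponentially many modes (Gupta et al., 2024; Bruna and Han, 2024; Moitra et al., 2026). They do not apply to mixtures listed component by component, and they give no approximation factor for unlearning. Our contributions are as follows.

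(i) **Exact threshold.** Reverse KL unlearning is NP-hard to approximate within any factor below the variance ratio $\kappa$. Its primal step becomes NP-hard as soon as the multiplier exceeds $1/\kappa$.

(ii) **Separation of the formulations.** With equal covariances, the reverse KL problem has an approximation scheme, and we determine the order of its exponent. The forward KL value has a nearly linear approximation threshold. The likelihood problem admits no polynomial factor.

(iii) **Matching algorithms.** Dual ascent with clipped multipliers, followed by an explicit recovery step, matches both reverse KL lower bounds for any number of concepts. Clipping also matches the forward KL lower bound.

### 1.1 Summary of the problems and bounds

Let $q$ be the pretrained density on $\mathbb R^d$ and let $u_1,\dots,u_m$ be the concepts. KRD's problems, over all densities $p$, are

$$\inf\ \mathrm{KL}(p\|q)\quad\text{subject to}\quad \mathrm{KL}(p\|u_i)\ge b_i\ \text{ for } i\in[m],\tag{RU}$$

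$$\inf\ \mathrm{KL}(q\|p)\quad\text{subject to}\quad \mathrm{KL}(u_i\|p)\ge b_i\ \text{ for } i\in[m],\tag{FU}$$

$$\inf\ \mathrm{KL}(p\|q)\quad\text{subject to}\quad \mathbb E_p[u_i]\le \xi_i\ \text{ for } i\in[m].\tag{LU}$$

Thresholds are positive. We call the objective the *cost* and write $P^\star$ for the optimal value.

**Instances.** The densities $q$ and $u_i$ are Gaussian mixtures, given by their means, covariances and log-weights. The mixture $q$ has $k$ components. The *variance ratio* $\kappa$ is the least number $\ge1$ such that $\Sigma\preceq\kappa\Sigma'$ for every covariance $\Sigma$ in $q$ and every covariance $\Sigma'$ in a concept.

The *size* $S\ge2$ bounds the input length, the norms of all means, covariances and inverse covariances, the absolute log-weights, and $b_i$ or $|\log\xi_i|$. Our lower bounds therefore do not rely on exponentially large means or KL thresholds.

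**Approximation.** An algorithm receives an instance and $\delta\in(0,1)$, and must succeed with probability $3/4$.

- An *$\alpha$-estimator* returns a number $V$ with $P^\star\le V\le\alpha P^\star+\delta$.
- An *$\alpha$-sampler* returns a randomized program. Its output law must be within total variation $\delta$ of a feasible density of cost at most $\alpha P^\star+\delta$.

The time of a sampler includes drawing one sample. Polynomial time means polynomial in $S/\delta$. As is usual for continuous sampling, we suppress the rounding of real arithmetic.

| Problem | Covariances | Achievable factor | Ruled out |
|---|---|---|---|
| (RU) | ratio $\kappa>1$ | $\kappa$ | every $\alpha<\kappa$ |
| (RU) | equal | $1+\varepsilon$ in time $k^{O(1/\varepsilon)}\mathrm{poly}(S/\delta)$ | $1+\varepsilon$ in time $(S/\delta)^{o(1/\varepsilon)}$ |
| (FU), value, $m=1$ | equal | $k_u$ | $k_u^{1-\varepsilon}$ |
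| (LU) | equal | — | $(kd)^C$ for every $C$ |

The second row assumes Gap-ETH. The other rows concern polynomial time and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

**Background on the reverse KL target.** For $\lambda\ge0$ with $\mathbf 1^\top\lambda<1$, put $r=1/(1-\mathbf 1^\top\lambda)$. KRD's target is

$$p_\lambda=\frac1{Z(\lambda)}\,q^{r}\prod_i u_i^{-r\lambda_i}.$$

Suppose $Z(\lambda)<\infty$. For every $p$ of finite cost, the Lagrangian satisfies

$$L(p,\lambda):=\mathrm{KL}(p\|q)+\sum_i\lambda_i\big(b_i-\mathrm{KL}(p\|u_i)\big)=\lambda^\top b+\frac{\mathrm{KL}(p\|p_\lambda)-\log Z(\lambda)}r .$$

Thus $p_\lambda$ minimizes $L(\cdot,\lambda)$, and $L(p_\lambda,\lambda)\le P^\star$. Computing $p_\lambda$ is the *primal step*.

## 2 Lower Bounds in Distribution Space

Every hard instance has a single concept $u$, which is part of the pretrained model: $q=\pi u+(1-\pi)\rho$ for a Gaussian mixture $\rho$.

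### 2.1 Reverse KL-constrained unlearning

**Theorem 1 (Approximation threshold).** *Fix a rational $\kappa>1$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Consider instances in which one component has covariance $I/\kappa$ and all others have covariance $I$.*

*(i) For every $\alpha<\kappa$, (RU) has no polynomial-time $\alpha$-estimator or $\alpha$-sampler.*

*(ii) For every fixed $\lambda\in(1/\kappa,1)$, the target $p_\lambda$ cannot be sampled within total variation $\delta$ in polynomial time.*

The proof is in Appendix B.3. The narrow component makes $-\log u$ grow $\kappa$ times faster than $-\log q$, so one nat of cost buys $\kappa$ nats of separation. The other components confine this advantage to a polytope. Exploiting it requires a point of large Euclidean norm in that polytope, and deciding whether one exists is NP-hard. If none exists, a nat of separation costs almost a full nat.

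For equal covariances, the limit is on the running time. Call a 3-CNF formula *regular* if each clause has three distinct variables and each variable occurs in between $1$ and $D_0$ clauses. Call it *far* if every assignment violates at least a $\gamma$ fraction of its clauses. For suitable constants $D_0$ and $\gamma$, distinguishing satisfiable from far regular formulas is NP-hard (Feige, 1998). We use the bounded-occurrence form of the hypothesis of Dinur (2016) and Manurangsi and Raghavendra (2017).

**Assumption 1 (Gap-ETH).** For some $D_0,\gamma,c_0>0$, no randomized algorithm distinguishes satisfiable from far regular formulas on $n$ variables in time $O(2^{c_0n})$.

**Theorem 2 (Running time).** *Under Assumption 1 there is $c>0$ with the following property. For every sufficiently small fixed $\varepsilon>0$, (RU) with identity covariances has no $(1+\varepsilon)$-estimator or $(1+\varepsilon)$-sampler running in time $O((S/\delta)^{c/\varepsilon})$. This remains true if the sampler need only reach separation $(1-\varepsilon)b$. The same bound applies to sampling $p_\lambda$ at $\lambda=1/(1+\varepsilon)$.*

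We prove Theorem 2 in Appendix B.4. On the instances of both theorems, strong duality holds and $p_{\lambda^\star}$ is optimal for some $\lambda^\star<1$ (Appendix B.1). The hardness therefore occurs in the nondegenerate case of KRD's Corollary 1.

### 2.2 Forward KL-constrained unlearning

Let $k_u$ be the number of components of $u$.

**Theorem 3 (Nearly linear hardness).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\varepsilon>0$, (FU) with identity covariances has no polynomial-time $k_u^{1-\varepsilon}$-estimator.*

The proof in Appendix B.5 shows that the value is governed by $\inf q/u$, the largest multiple of $u$ that can be subtracted from $q$. We state the result for values because arbitrarily small changes in total variation can satisfy a forward KL constraint.

### 2.3 Likelihood-constrained unlearning

**Theorem 4 (No polynomial factor).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every constant $C$, (LU) with identity covariances has no polynomial-time $(kd)^C$-estimator or $(kd)^C$-sampler.*

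The proof is in Appendix B.6. A violated reverse KL constraint can always be repaired by lowering entropy, at one nat of cost per nat of violation. The linear constraint in (LU) offers no such repair.

**Remark 1 (Diffusion models).** Gaussian mixtures have closed-form scores at every noise level, and a trained score network with its sampler is a randomized program. Theorems 1, 2 and 4 therefore bound the quality, relative to $P^\star$, of the final samples from any efficient training procedure. They hold for every architecture.

## 3 Matching Algorithms

### 3.1 Reverse KL-constrained unlearning

**Theorem 5 (Clipped primal–dual method).** *Fix $\alpha>1$. On instances with $\kappa\le\alpha$ and any number of concepts, (RU) has an $\alpha$-estimator and an $\alpha$-sampler running in time*

$$C_\alpha\,(S/\delta)^{O(1)}\,k^{O(1/(\alpha-1))}.$$

*The constants in the exponents are absolute. The same time suffices to sample $p_\lambda$ within total variation $\delta$ whenever $\mathbf 1^\top\lambda\le(1-\delta)/\alpha$.*

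The method adds clipping and recovery to KRD's iteration.

(i) The **primal step** samples $p_\lambda$ by rejection from a mixture of $k$ log-concave densities.

(ii) The **dual step** moves along the constraint violations, then projects so that $\mathbf 1^\top\lambda$ stays just below $1/\alpha$.

(iii) The **recovery step** interleaves the iterates in thin slabs. It then compresses each slab to remove the remaining violation.

Appendix C.1 gives the details. Taking $\alpha=\kappa$ matches Theorem 1, and taking $\alpha=1+\varepsilon$ matches Theorem 2. Substituting $\eta=\lambda/(1-\lambda)$ gives a threshold for the concept-erasure target of Gandikota et al. (2023).

**Corollary 1 (Erasure strength).** *Fix a rational $\kappa>1$ and $\eta>0$. On Gaussian mixtures with variance ratio at most $\kappa$, sampling the density proportional to $q^{1+\eta}/u^\eta$ takes polynomial time if $\eta<1/(\kappa-1)$. If $\eta>1/(\kappa-1)$, it is NP-hard, even when $q/u$ is bounded.*

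**Remark 2 (What recovery does).** The recovery step changes only low-order digits of one coordinate, so it removes no visible content. Even so, by Theorem 1, no efficient way of obtaining the separation that remains after clipping has a better worst-case factor.

### 3.2 Forward KL-constrained unlearning

**Theorem 6 (Linear factor).** *Suppose $m=1$, all covariances are equal, and every component of $u$ is a component of $q$. Then (FU) has a polynomial-time $k_u$-estimator.*

The hard instances of Theorem 3 satisfy these hypotheses. The proof, in Appendix C.2, clips the multiplier at a computable lower bound on $\inf q/u$.

## 4 Conclusion

KRD's three formulations share a duality theory but differ sharply in what can be computed. On Gaussian mixtures, we have determined the best polynomial-time factor for reverse KL constraints and the order of the exponent in their approximation scheme. The forward KL and likelihood formulations admit no constant factor, even with identity covariances.

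**Limitations.** The lower bounds are worst-case and rest on the stated complexity assumptions. Theorems 1 and 4 use exponentially small mixture weights. In Theorem 1, $b$ is much larger than $P^\star$, so that theorem does not cover relaxing $b$ by a constant factor. We do not classify the primal step at $\lambda=1/\kappa$, and Theorem 6 treats only one concept.

## A Related Work

**Limits of unlearning.** Allouah et al. (2025) compute a forward KL frontier within Gaussian and exponential families. Pandey and Kulkarni (2026) study a hypothesis-testing version. Wang et al. (2026) bound retention in terms of concept overlap. These works describe which tradeoffs exist and what particular removal rules attain. Our bounds compare every efficient algorithm with the optimum.

**Steering diffusion models.** The closest computational results are those of Gupta et al. (2024), Bruna and Han (2024), and Moitra et al. (2026) on quadratic tilts. An integrable quadratic tilt of an explicit Gaussian mixture is another explicit Gaussian mixture, so that problem is easy on our inputs. Chidambaram et al. (2024) show that guidance need not sample its intended target. Corollary 1 concerns all samplers for such a target.

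**Borrowed tools.** The following ideas are not ours.

- Constant-factor hardness of norm maximization over polytopes is due to Brieden (2002), following Bellare and Rogaway (1995). Lemma 2 proves the version we need.
- Random blocks follow the randomized products of Berman and Schnitger (1992).
- The quantity $\inf q/u$ is the mixture proportion of Blanchard et al. (2010). Our encoding of independent sets in it is in the spirit of Motzkin and Straus (1965).
- Averaging best responses to bounded multipliers is standard (Agarwal et al., 2018). Our recovery step is a constructive form of the splicing in KRD's Lyapunov argument.

## B Proofs in Section 2

Let $\varphi$ be the standard Gaussian density and $|\cdot|$ the Euclidean norm. We repeatedly use

$$\varphi(x)\,e^{a^\top x}=e^{|a|^2/2}\,\mathcal N(x;a,I).$$

Hence $\varphi$ times a positive sum of exponentials is a Gaussian mixture with a computable normalizer. Rounding log-weights multiplies densities by $1+o(1)$ uniformly, which the slack below absorbs. Input formulas and graphs are assumed sufficiently large.

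### B.1 A gap lemma for reverse KL

**Lemma 1.** *Let $q=(\rho+u)/2$, $g=\log(q/u)$, and $b=K+G$ with $K>0$. Suppose that $g\le G-\Delta+H\mathbf 1_W$ everywhere, for some set $W$ and some $H>0$.*

*(i) If $\mathrm{KL}(p\|u)\ge b-\sigma$, then $\mathrm{KL}(p\|q)\ge K+\Delta-\sigma-Hp(W)$.*

*(ii) If also $g\ge G$ on a set $Y$ with $q(Y)\ge e^{-K}$, then $P^\star\le K$, and for $0<\lambda<1$,*
$$Hp_\lambda(W)\ge\Delta-(1/\lambda-1)K.$$

*Proof.* The function $g$ is bounded, and $\mathrm{KL}(p\|u)=\mathrm{KL}(p\|q)+\mathbb E_pg$. This gives (i).

For (ii), condition $q$ on a subset of $Y$ of mass exactly $e^{-K}$. The result is feasible and costs $K$. Since $L(p,\lambda)=(1-\lambda)\mathrm{KL}(p\|q)+\lambda(b-\mathbb E_pg)$, we obtain

$$K\ge L(p_\lambda,\lambda)\ge\lambda\big(K+\Delta-Hp_\lambda(W)\big).\qquad\square$$

In our reductions, membership in $W$ is easy to test. The set $W$ is empty for far formulas, and $Y$ exists for satisfiable ones. It then suffices to verify, for $\sigma\ge0$ and a constant $c_1>0$, that

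$$\Delta-\sigma-(\alpha-1)K-1\ \ge\ c_1H.\tag{1}$$

Indeed, far formulas give $P^\star>\alpha K+1$ and satisfiable ones give $P^\star\le K$, so an $\alpha$-estimator distinguishes them. For a satisfiable formula, every density of separation at least $b-\sigma$ and cost at most $\alpha P^\star+1$ puts mass at least $c_1$ on $W$. So does $p_{1/\alpha}$. With $\delta=c_1/2$, constantly many samples detect this.

We also verify that the optimum is nondegenerate. Here $p_\lambda\propto qe^{\lambda g/(1-\lambda)}$, and $g$ is bounded, analytic and nonconstant. As $\lambda\uparrow1$, the target concentrates on $\{g>\sup g-t\}$ for each $t>0$. The $q$-mass of this set tends to zero with $t$, because level sets of $g$ are null. Thus $\mathrm{KL}(p_\lambda\|q)\to\infty$, and so $\mathrm{KL}(p_\lambda\|u)\to\infty$. By continuity, either $q$ is feasible or some $p_{\lambda^\star}$ with $\lambda^\star<1$ meets the constraint with equality. That density is optimal by weak duality.

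### B.2 Encoding a formula in a norm

Take a regular formula with $n$ variables and $N$ clauses, so that $n/3\le N\le D_0n$. Give $x\in\mathbb R^{2n}$ one coordinate per literal. For a clause $C$ with literals $l_1,l_2,l_3$, define

$$\|x\|_C=\max\Big\{\max_{v\in C}\big(|x_v|+|x_{\bar v}|\big),\ \tfrac12\big(|x_{l_1}|+|x_{l_2}|+|x_{l_3}|\big)\Big\},$$

where $v$ ranges over the variables of $C$. This is the maximum of a set $\mathcal A_C$ of $20$ linear forms. Put $\|x\|_*=\max_C\|x\|_C$.

The *rounding* of $x$ makes false the literal of each pair whose coordinate is larger in absolute value, with a fixed rule for ties. We use two facts.

- **(a)** The indicator $z$ of the false literals of a satisfying assignment has $\|z\|_*\le1$ and $|z|^2=n$.
- **(b)** If $\|x\|_C\le1$ and the rounding violates $C$, then some $v\in C$ has $\max(|x_v|,|x_{\bar v}|)\le2/3$.

For (b), the three numbers $|x_{l_i}|$ sum to at most $2$, and each is the larger in its pair.

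**Lemma 2.** *For each $\beta>0$ there is an integer $J$ with the following property. In polynomial time one can construct $\mathcal A\subset\mathbb R^d$, where $d=(2n)^J$, such that $\|x\|=\max_{a\in\mathcal A}a^\top x$ is a norm and:*

*(i) Every $a\in\mathcal A$ has $\ell_1$ norm at most $2^J$, some $a$ has $|a|\ge1$, and $|x|^2\le n^J\|x\|^2$ for all $x$.*

*(ii) If the formula is satisfiable, some $z\in\{0,1\}^d$ has $\|z\|\le1$ and $|z|^2=n^J$.*

*(iii) If the formula is far, the set $W=\{x:|x|^2>\beta n^J\|x\|^2\}$ is empty.*

*Proof.* Suppose $\|x\|_*\le1$. Each variable contributes at most $1$ to $|x|^2$, and a variable as in (b) contributes at most $5/9$. A far formula has at least $\gamma n/(3D_0)$ such variables. Thus $|x|^2\le n\|x\|_*^2$ always, and for far formulas

$$|x|^2\le\beta_0n\|x\|_*^2,\qquad\beta_0=1-\frac{4\gamma}{27D_0}.$$

Let $\|\cdot\|_{(0)}$ be the absolute value. For $X$ consisting of $2n$ blocks $X_l\in\mathbb R^{(2n)^{j-1}}$, set

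$$\|X\|_{(j)}=\big\|(\|X_l\|_{(j-1)})_l\big\|_* .$$

This is a norm because $\|\cdot\|_*$ is monotone in the absolute values of the coordinates. By induction, $|X|^2\le n^j\|X\|_{(j)}^2$, with $(\beta_0n)^j$ in place of $n^j$ for far formulas. The tensor power of the vector in (a) gives (ii).

Each linear form at level $j$ combines forms of level $j-1$ on disjoint blocks: either two with coefficient $1$, or three with coefficient $1/2$. This gives the bounds on $a$ in (i). The number of forms obeys $m_j\le(n+N)m_{j-1}^3$, which is polynomial for fixed $j$. Choose $J$ with $\beta_0^J\le\beta$. $\square$

For $M\ge d^3$, define

$$R=\tfrac12d^2n^J=\Theta(d^3),\qquad K=\lceil R+3d^2\rceil,\qquad Q(x)=\sum_{a\in\mathcal A}e^{M(a^\top x-2d)}.$$

Then

$$Q(x)\ge e^{M(\|x\|-2d)},\qquad \int\varphi Q\ \ge\ e^{M^2/2-2Md}\ \ge\ e^{M^2/4}.\tag{2}$$

For a satisfiable formula, let $Y=d\cdot z+[0,1]^d$. On $Y$ we have $\|x\|\le d+2^J\le3d/2$ and $2R\le|x|^2\le(d+1)^2n^J+d$. Consequently,

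$$|x|^2/2\ge R\ \text{ and }\ Q(x)\le e^{-d^4/3}\ \text{ on }Y,\qquad \varphi(Y)\ge2e^{-K}.\tag{3}$$

### B.3 Proof of Theorem 1

We may assume $1<\alpha<\kappa$. For part (ii), set $\alpha=1/\lambda$. Choose $\beta$ with $4\beta(\kappa-1)\le(\kappa-\alpha)/2$, take $M=d^3$, and define

$$\psi(x)=e^{-(\kappa-1)|x|^2/2}+Q(x),\qquad u=e^{-B}\varphi\psi,\qquad q=\tfrac12(\varphi+u),$$

where $B$ normalizes $u$. The components of $u$ are $\mathcal N(0,I/\kappa)$ and the $\mathcal N(Ma,I)$. The size is polynomial in $n$, and $B\ge0$ by (2). Since $g=\log\big((1+e^B/\psi)/2\big)$,

$$B-\log\psi-\log2\ \le\ g\ \le\ \max\{0,\,B-\log\psi\}.$$

If $\|x\|\ge2d$, then $\psi(x)\ge1$ by (2). Otherwise, Lemma 2(i) and the definition of $W$ give

$$-\log\psi(x)\le(\kappa-1)|x|^2/2\le4(\kappa-1)R\,\big(\beta+\mathbf 1_W(x)\big).$$

Hence $g\le B+4(\kappa-1)R(\beta+\mathbf 1_W)$ everywhere.

For a satisfiable formula, (3) gives $q(Y)\ge e^{-K}$ and $\psi\le2e^{-(\kappa-1)R}$ on $Y$. Therefore $g\ge B+(\kappa-1)R-\log4$ on $Y$.

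Lemma 1 now applies with a computable integer $G=B+(\kappa-1)R-O(1)$ and

$$\Delta=(\kappa-1)(1-4\beta)R-O(1),\qquad H=4(\kappa-1)R.$$

Since $K=(1+o(1))R$, we have $\Delta-(\alpha-1)K\ge\big((\kappa-\alpha)/2-o(1)\big)R$. This proves (1) with $\sigma=0$. $\square$

### B.4 Proof of Theorem 2

We work in $\mathbb R^{2n}$. Implied constants depend only on $D_0$ and $\gamma$.

**One clause.** Let $\tau=\gamma/240$, and fix an integer $M\ge7$ with $20e^{-M\tau}\le\tau$. Define

$$F_C(x)=\prod_{v\in C}\frac{e^{x_v}+e^{x_{\bar v}}}{1+e},\qquad \Psi_C(x)=1+\sum_{a\in\mathcal A_C}e^{M(a^\top x-1)}.$$

Let $\omega_C(x)=0.9$ if the rounding of $x$ violates $C$, and $\omega_C(x)=1$ otherwise. We claim that

$$F_C\le\omega_C\,\Psi_C^{1/2}\quad\text{everywhere}.\tag{4}$$

Put $t=\max\{1,\|x\|_C\}$ and $y=x/t$, which has the same rounding as $x$. By convexity, each factor of $F_C(y)$ is at most $1$. The factor of a variable as in (b) is at most $(e^{2/3}+e^{1/3})/(1+e)<0.9$. Thus $F_C(y)\le\omega_C(x)$. The six relevant coordinates of $x$ and $y$ differ by at most $t-1$, so $F_C(x)\le e^{3(t-1)}F_C(y)$. Finally, $\Psi_C(x)\ge e^{M(t-1)}$, which proves (4).

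**Blocks.** Let $\ell=\lceil C_1\varepsilon n\rceil$, with $C_1$ chosen below. For small $\varepsilon$ we have $\ell\le N$. Draw $T=\lceil9ne^{\gamma\ell/6}\rceil$ independent uniform sets $I_1,\dots,I_T$ of $\ell$ distinct clauses.

Fix an assignment that violates at least a $\gamma$ fraction of the clauses. Maclaurin's inequality gives

$$\mathbb E\prod_{C\in I_s}\omega_C^2\le(1-0.19\gamma)^\ell\le e^{-\gamma\ell/6}.$$

By the Chernoff bound, the average of these products over $s$ exceeds $2e^{-\gamma\ell/6}$ with probability at most $e^{-3n}$. With probability $1-o(1)$, this happens for none of the at most $2^n$ such assignments. We condition on that event.

Set

$$F=\frac1T\sum_s\prod_{C\in I_s}F_C,\qquad\Psi=\frac1T\sum_s\prod_{C\in I_s}\Psi_C .$$

Let $W$ be the set of points whose rounding violates less than a $\gamma$ fraction of the clauses. It is empty for far formulas. By (4), Cauchy–Schwarz and $\Psi\ge1$,

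$$F\le\Psi^{1/2}\le\Psi\ \text{ everywhere},\qquad F\le\sqrt2\,e^{-\gamma\ell/12}\,\Psi\ \text{ outside }W.\tag{5}$$

**The instance.** Let $\rho=e^{-A}\varphi F$ and $u=e^{-B}\varphi\Psi$ be normalized, and let $q=(\rho+u)/2$. Expanding the products gives at most $T(8^\ell+21^\ell)$ components of covariance $I$. Occurrences are bounded, so each mean has $O(\ell)$ nonzero coordinates, all of size $O(1)$. Hence $|A|,|B|=O(\ell)$.

Jensen's inequality and (5) give $A\le B/2$. Also $\log\Psi_C\ge M(|x_v|-1)_+$ for $v\in C$, and $\mathbb E_\varphi(|x_v|-1)_+>0.16$. A second use of Jensen's inequality gives $B\ge\ell$. Thus $B-A\ge\ell/2$. Since $g=\log\big((1+e^{B-A}F/\Psi)/2\big)$, (5) now implies

$$g\le B-A-\frac{\gamma\ell}{12}+1+\frac{\gamma\ell}{12}\mathbf 1_W.$$

For a satisfiable formula, take $z$ from (a) and put $Y=(1-3\tau)z+[0,\tau]^{2n}$. On $Y$ we have $\|x\|_*\le1-\tau$, $F_C\ge e^{-9\tau}$ and $\Psi_C\le e^\tau$. Therefore $g\ge B-A-\gamma\ell/24-\log2$ on $Y$. Moreover,

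$$q(Y)\ge\tfrac12e^{-A-9\tau\ell}\,\tau^{2n}(2\pi)^{-n}e^{-n/2}\ge e^{-K}$$

for a computable $K=O(n)$.

**The gap.** Lemma 1 applies with $G=O(\ell)$, $\Delta=\gamma\ell/24-O(1)$ and $H=\gamma\ell/12$. Since $\ell\le N$, both $K$ and $b$ are $O(n)$, with constants independent of $C_1$. For large $C_1$, condition (1) therefore holds with $\alpha=1+\varepsilon$, $\sigma=\varepsilon b$ and $c_1=1/4$.

The size and the construction time are $2^{O(\varepsilon n)}$. An algorithm as in the theorem would distinguish the formulas in time $2^{O(\varepsilon n)}+2^{O(cn)}$. For small $c$ and $\varepsilon$, this contradicts Assumption 1. $\square$

### B.5 Proof of Theorem 3

Suppose $\theta:=\inf q/u>0$, and put $b_0=\mathrm{KL}(u\|q)\le\log(1/\theta)$. For $0\le\lambda<\theta$, let $\rho_\lambda=(q-\lambda u)/(1-\lambda)$, which is KRD's forward KL target. Splitting $\mathbb E_q\log(q/p)$ along $q=\lambda u+(1-\lambda)\rho_\lambda$ gives, for $p$ of finite cost,

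$$\mathrm{KL}(q\|p)+\lambda\big(b-\mathrm{KL}(u\|p)\big)=D(\lambda)+(1-\lambda)\mathrm{KL}(\rho_\lambda\|p),\tag{6}$$

where

$$D(\lambda)=\lambda(b-b_0)-(1-\lambda)\mathrm{KL}(\rho_\lambda\|q).$$

Thus $P^\star\ge D(\lambda)$. Since $\rho_\lambda\le q/(1-\lambda)$, we also have $D(\lambda)\ge\lambda(b-b_0-1)$.

Conversely, every $p$ of finite cost satisfies

$$P^\star\le\mathrm{KL}(q\|p)+\theta\,\big(b-\mathrm{KL}(u\|p)\big)_+ .\tag{7}$$

To see this, multiply $p$ by $e^{-t/u(E)}$ on a small ball $E$ around a point $x_0$, and renormalize. As the ball shrinks, the normalizer tends to $1$. The separation then grows by $t+o(1)$ and the cost by $t\,q(x_0)/u(x_0)+o(1)$. Take $t$ slightly above the positive part of the violation, and $q(x_0)/u(x_0)$ close to $\theta$.

Letting $\lambda\uparrow\theta$ and taking $p=q$ in (7) gives

$$\theta(b-b_0-1)\le P^\star\le\theta(b-b_0)_+.\tag{8}$$

Now take a graph with $n$ vertices, edge set $\mathcal E$ and independence number $\iota$. For each $\varepsilon'>0$, approximating $\iota$ within $n^{1-\varepsilon'}$ is NP-hard (Zuckerman, 2007). Fix an integer $t\ge\max\{1,4/\varepsilon\}$. For $x\in\mathbb R^n$, write $y_j=e^{x_j}$ and define

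$$\psi=1+n^{-2}\Big(\sum_jy_j^t+\sum_{ij\in\mathcal E}(n^2y_iy_j)^{t/2}\Big),\qquad\iota'=\sup_x\frac{\sum_jy_j}{\psi}.$$

Taking $y_j=1$ on a maximum independent set and $y_j=n^{-2}$ elsewhere gives $\psi\le2$. Hence $\iota'\ge\iota/2$.

For an arbitrary $y$, let $h=\max\{\max_jy_j,\ \max_{ij\in\mathcal E}n\sqrt{y_iy_j}\}$. The set $\{j:y_j>h/n\}$ is independent, so $\sum_jy_j\le h(\iota+1)$. Also $\psi\ge1+n^{-2}h^t\ge n^{-2/t}h$. Hence $\iota'\le2n^{2/t}\iota$.

Let $Z=\int\varphi\psi$, which is polynomial in $n$ because $t$ is fixed. Define

$$u=\frac1n\sum_j\mathcal N(e_j,I),\qquad\rho=\frac{\varphi\psi}Z,\qquad\pi=\frac1{1+Ze^{-1/2}},\qquad q=\pi u+(1-\pi)\rho .$$

Then $k_u=n$ and $q/u=\pi\big(1+n\psi/\sum_jy_j\big)$, so $\theta=\pi(1+n/\iota')$.

Take $b=\lceil4/\pi\rceil$, so that the size is polynomial. Since $b_0+1\le1/\pi\le b/4$, (8) gives $\theta b/2\le P^\star\le\theta b$. Therefore

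$$\max\Big\{2,\ \frac{n^{1-2/t}}{\iota}\Big\}\le P^\star\le\frac{15n}{\iota}.$$

An $n^{1-\varepsilon}$-estimator would approximate $\iota$ within $O(n^{1-\varepsilon/2})$, which is NP-hard. $\square$

### B.6 Proof of Theorem 4

Use Lemma 2 with $\beta=1/17$. Put $k=|\mathcal A|+1$ and $M=\lceil(kd)^C\rceil d^4$, and define

$$u=e^{-B}\varphi\,(1+Q),\qquad q=\tfrac12(\varphi+u),$$

where $B$ normalizes $u$. Then $q$ has $k$ components. Choose $\xi$ between $2e^{-B-R}\varphi(0)$ and $6e^{-B-R}\varphi(0)$. The size is polynomial.

For a satisfiable formula, (3) gives $u\le\xi$ on $Y$. Conditioning $q$ on $Y$ shows that $P^\star\le K$.

For any formula, let $E=\{u\le2\xi\}$. Every feasible $p$ has $p(E)\ge1/2$ by Markov's inequality. On $E$,

$$|x|^2/2\ge R-3+\log(1+Q(x)).\tag{9}$$

If also $x\notin W$, then $\beta n^J\|x\|^2\ge2(R-3)$, so $\|x\|\ge4d$. By (2) and (9), this forces $|x|^2/2\ge2Md$. Since $\mathbb E_\varphi e^{|x|^2/4}=2^{d/2}$,

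$$\varphi(E\setminus W)\le2^{d/2}e^{-Md}\le e^{-M}.$$

Next, $\int\sqrt u\le\sqrt k\,(8\pi)^{d/4}$, and $B\ge M^2/4$ by (2). Hence

$$u(E)\le\sqrt{2\xi}\int\sqrt u\le\sqrt{12k}\,2^{d/2}e^{-B/2}\le e^{-M}.$$

Thus $q(E\setminus W)\le e^{-M}$. Data processing on this event gives, for every feasible $p$,

$$\mathrm{KL}(p\|q)\ge\big(\tfrac12-p(W)\big)M-\log2.$$

We have $(kd)^CK=o(M)$. For far formulas, $W$ is empty and $P^\star\ge M/2-1$, so a $(kd)^C$-estimator distinguishes the two cases. For satisfiable formulas, every feasible density of cost at most $(kd)^CP^\star+1$ has $p(W)\ge1/2-o(1)$. A sampler therefore distinguishes them too. $\square$

## C Proofs in Section 3

### C.1 Proof of Theorem 5

We use the following result of Applegate and Kannan (1991); see also Lovász and Vempala (2006). Let $V$ be convex and $L_0$-Lipschitz on a cube of side $R_0$ in $\mathbb R^d$, and suppose $V$ can be evaluated. In time $\mathrm{poly}(d,L_0R_0,1/\nu)$, one can sample the density proportional to $e^{-V}$ within total variation $\nu$. In the same time, one can estimate $\int e^{-V}$ within a factor $1\pm\nu$, with failure probability $\nu$.

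Set

$$\zeta=\frac{\delta}{7\alpha S},\qquad\Lambda=\frac{1-\zeta}\alpha,\qquad\mathcal T=\{\lambda\ge0:\mathbf 1^\top\lambda\le\Lambda\}.$$

Below, "polynomial" means at most $C_\alpha(S/\delta)^{O(1)}$.

**Lemma 3 (Primal step).** *For $\lambda\in\mathcal T$, the target $p_\lambda$ exists. Its second moment, $\mathrm{KL}(p_\lambda\|q)$ and all $\mathrm{KL}(p_\lambda\|u_i)$ are polynomially bounded. In polynomial time multiplied by $k^{O(1/(\alpha-1))}$, one can sample $p_\lambda$ and estimate these divergences, with any inverse-polynomial error and failure probability.*

*Proof.* Write $q=\sum_jw_j\mathcal N(\mu_j,\Sigma_j)$ and put

$$g_j=\big(w_j\mathcal N(\mu_j,\Sigma_j)\big)^r\prod_iu_i^{-r\lambda_i}.$$

We have $0\le r-1\le1/(\alpha-1)$ and

$$\sum_jg_j\ \le\ Z(\lambda)\,p_\lambda\ \le\ k^{r-1}\sum_jg_j.\tag{10}$$

By the definition of $\kappa$, the function $\log u_i(x)+\frac\kappa2x^\top\Sigma_j^{-1}x$ is a log-sum-exp of convex quadratics. It is therefore convex, and

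$$\nabla^2(-\log g_j)\ \succeq\ r\,(1-\kappa\mathbf 1^\top\lambda)\,\Sigma_j^{-1}\ \succeq\ (\zeta/S)\,I.$$

Each $f\in\{q,u_1,\dots,u_m\}$, and each of their components, satisfies

$$|\nabla\log f(x)|\le S(|x|+S),\tag{11}$$

and $|\log f(0)|$ is polynomial. So $g_j$ has its mode within polynomial distance of the origin, and Gaussian tails of polynomial width. By (10), $p_\lambda$ has the same tail bound up to the factor $k^{r-1}$, and $|\log Z(\lambda)|$ is polynomial. This proves the stated bounds. It also lets us truncate to a cube of polynomial side, with exponentially small error in mass and second moment.

On this cube, $-\log g_j$ is convex with a polynomial Lipschitz constant, so the cited result applies. Choose $j$ with probability proportional to $\int g_j$, and sample from $g_j$. Accept with probability equal to the middle term of (10) divided by the right term. This probability is computable and at least $k^{1-r}$.

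Accepted samples have law $p_\lambda$, and the acceptance rate determines $Z(\lambda)$. Running the subroutines to inverse-polynomial accuracy multiplied by $k^{1-r}$ controls both errors. Finally, each divergence equals $-\log Z(\lambda)$ plus the mean of an explicit function that is polynomially bounded on the cube. Sample averages estimate these means. $\square$

**Lemma 4 (Recovery step).** *Let $p^0,\dots,p^{T-1}$ have finite entropies and second moments, with $\mathbb E_{p^s}|X|\le R_1$. Fix $t\ge0$ and $0<h\le1$. Draw $s$ uniformly, draw $X\sim p^s$, and replace $X_1$ by*

$$h\left(\lfloor X_1/h\rfloor+\frac{s+e^{-t}\{X_1/h\}}T\right),$$

*where braces denote the fractional part. For $f\in\{q,u_1,\dots,u_m\}$, the resulting density $\bar p$ satisfies*

$$\Big|\,\mathrm{KL}(\bar p\|f)-t-\frac1T\sum_s\mathrm{KL}(p^s\|f)\Big|\le hS(R_1+S+1).$$

*Proof.* For each $s$, the map is injective and piecewise affine, with Jacobian $e^{-t}/T$. The images for different $s$ are disjoint. Thus the map lowers differential entropy by $t+\log T$, and mixing restores $\log T$. The entropy of $\bar p$ is exactly the average entropy minus $t$. Each point moves by at most $h$, so (11) bounds the change in $\mathbb E\log f$. $\square$

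Applying Lemma 4 to $q$ alone and letting $h\to0$ shows that $P^\star\le\max_ib_i\le S$.

**Dual step.** Start from $\lambda^0=0$. Define

$$c_s=\mathrm{KL}(p_{\lambda^s}\|q),\qquad v^s_i=b_i-\mathrm{KL}(p_{\lambda^s}\|u_i).$$

Use Lemma 3 to compute estimates $\hat c_s$ and $\hat v_i^s$ within $\zeta$. A union bound makes all estimates accurate with probability at least $3/4$. Let $\Gamma$ be a polynomial bound on $|\hat v^s|$. For $T=\lceil\Gamma^2/\zeta^2\rceil$ rounds, update

$$\lambda^{s+1}=\mathrm{Proj}_{\mathcal T}(\lambda^s+\eta\hat v^s),\qquad\eta=\zeta/\Gamma^2.$$

Telescoping $|\lambda^s-\lambda|^2$, as in Zinkevich (2003), gives for every $\lambda\in\mathcal T$

$$\frac1T\sum_s(\lambda-\lambda^s)^\top\hat v^s\le\frac1{2\eta T}+\frac{\eta\Gamma^2}2\le\zeta.\tag{12}$$

Put $\bar c=\frac1T\sum_sc_s$ and $t=\max\{0,\max_i\frac1T\sum_s\hat v_i^s\}$. Taking $\lambda=0$ or $\lambda=\Lambda e_i$ in (12) yields

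$$\Lambda t\le\frac1T\sum_s(\lambda^s)^\top v^s+2\zeta.$$

Weak duality gives $c_s+(\lambda^s)^\top v^s\le P^\star$ for every $s$. Therefore $\bar c+\Lambda t\le P^\star+2\zeta$. Since $\bar c\ge0$ and $\Lambda\le1$,

$$\bar c+t\le\frac{P^\star+2\zeta}{\Lambda}.$$

**Output.** Apply Lemma 4 to the iterates $p_{\lambda^s}$ with compression $t+2\zeta$. Choose an inverse-polynomial $h$ that makes its error at most $\zeta$. The density $\bar p$ satisfies every constraint and costs at most $\bar c+t+3\zeta$. Lemma 3 provides its sampler.

Finally, $V=\frac1T\sum_s\hat c_s+t+4\zeta$ satisfies

$$P^\star\le\mathrm{KL}(\bar p\|q)\le V\le\frac{\alpha(P^\star+2\zeta)}{1-\zeta}+5\zeta\le\alpha P^\star+7\alpha S\zeta=\alpha P^\star+\delta.$$

The last sentence of the theorem follows from Lemma 3. $\square$

### C.2 Proof of Theorem 6

We use the notation of Appendix B.5. The hypotheses give $\theta\ge e^{-S}$. Write $u=\sum_lv_lU_l$, where $U_l=\mathcal N(\mu_l,\Sigma)$, and put $M_l=\sup v_lU_l/q$. Then

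$$\max_lM_l\le1/\theta\le\sum_lM_l.$$

Each $M_l$ can be approximated in polynomial time. Indeed,

$$\log(q/U_l)=\log\sum_j\exp\big(c_j+(\mu_j-\mu_l)^\top\Sigma^{-1}x\big)$$

for explicit constants $c_j$. By convex conjugacy, its infimum equals the maximum of $\sum_j\pi_j(c_j-\log\pi_j)$ over probability vectors $\pi$ with $\sum_j\pi_j\mu_j=\mu_l$. This is a concave maximization over a nonempty rational polytope, which the ellipsoid method solves to any inverse-polynomial accuracy.

For any inverse-polynomial $\zeta\le1/2$, we can therefore compute $\lambda_0$ with

$$\frac{\theta}{(1+4\zeta)k_u}\le\lambda_0\le(1-\zeta)\theta.$$

Let $V_0=\max_{0\le\lambda\le\lambda_0}D(\lambda)$. We claim that

$$V_0\le P^\star\le(\theta/\lambda_0)\,V_0.\tag{13}$$

The first inequality follows from (6). For the second, note that $\lambda\mapsto\mathrm{KL}(u\|\rho_\lambda)$ is continuous on $[0,\lambda_0]$ and starts at $b_0$. There are three cases.

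(i) If $b\le b_0$, then $P^\star=V_0=0$.

(ii) If $\mathrm{KL}(u\|\rho_\lambda)=b$ for some $\lambda\le\lambda_0$, then $\rho_\lambda$ is feasible. By (6), it costs $D(\lambda)\le V_0$.

(iii) Otherwise $t=b-\mathrm{KL}(u\|\rho_{\lambda_0})>0$. By (7) and then (6),

$$P^\star\le\mathrm{KL}(q\|\rho_{\lambda_0})+\theta t\le\frac\theta{\lambda_0}\big(\mathrm{KL}(q\|\rho_{\lambda_0})+\lambda_0t\big)=\frac\theta{\lambda_0}D(\lambda_0).$$

It remains to estimate $V_0$. Equation (6) implies $D(\lambda')\le D(\lambda)+(\lambda'-\lambda)b$ for $\lambda'\ge\lambda$, so a polynomial grid suffices. The quantity $b_0=\mathbb E_u\log(u/q)$ is the mean of a variable of polynomial variance. Also,

$$(1-\lambda)\mathrm{KL}(\rho_\lambda\|q)=\mathbb E_q\Big[\Big(1-\frac{\lambda u}q\Big)\log\frac{1-\lambda u/q}{1-\lambda}\Big],$$

and the integrand has absolute value at most $1+\log(1/\zeta)$. Sample averages thus give $\hat V_0$ within $\zeta$ of $V_0$.

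Return $V=(1+4\zeta)k_u(\hat V_0+\zeta)$. By (13) and $P^\star\le b\le S$, choosing $\zeta=\delta/(10S^2)$ gives $P^\star\le V\le k_uP^\star+\delta$. $\square$
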